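# The Cost of Incrementality in ATMS's: A Nearly Cubic Lower Bound on Meets

Claude

*Autonomous unpublished manuscript*

## Abstract

The labels of a basic assumption-based truth maintenance system (ATMS) can be computed by meets and joins of downward closed sets of environments. For $s$ justifications of bounded length, $O(s^2)$ such operations recompute every label from scratch. We show that in the worst case, and up to polylogarithmic factors, no incremental algorithm confined to these operations improves on recomputation. There are systems of at most $s$ justifications for which keeping the labels correct through at most $s$ new premises takes $s^3/(\log s)^{O(1)}$ meets. This holds even if joins and comparisons are free and the algorithm has compiled, before seeing the premises, a polynomial-size table of arbitrary downward closed sets. The proof rests on a general method for turning lower bounds on sequences of justifications into lower bounds on all meet-join computations. In contrast, if each justification has bounded length and at most one antecedent that is not an assumption, then $O(s^{8/3}\log^2 s)$ operations suffice for $s$ insertions.

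## 1 Introduction

An ATMS [dK86] keeps, for each proposition, a description of all the sets of assumptions from which it follows. The reason for keeping this information is that a new fact should then be absorbed without starting again. Gunter, Ngair, Panangaden and Subramanian [GNPS91] reduced the basic ATMS to an abstract interface: the sets that labels describe form a lattice, and label propagation uses nothing but comparisons, meets and joins. In their formulation, an incremental update continues a sequence of justification applications until it is complete again.

Two questions follow. Is there a way of using this interface that makes updates substantially cheaper than recomputation? Does it help to compile auxiliary labels in advance, in the spirit of the compiled approach of Reiter and de Kleer [RdK87]? For a single environment, incrementality works perfectly: $s$ insertions of bounded length cost $O(s)$ steps altogether [DG84, AI91]. For all environments at once, recomputing after each insertion costs $O(s^3)$ lattice operations.

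We show that the worst-case answer to both questions is negative. There are ATMS's with at most $s$ justifications for which at most $s$ new premises force $s^3/(\log s)^{O(1)}$ meets (Theorem 12 and Corollary 13). The algorithm may form meets and joins of any sets it holds, whether or not they belong to nodes. It may start with a polynomial-size table of arbitrary downward closed sets, and once the table is fixed it may see all the premises together. Even a table with $2^{s^\delta}$ entries, for small fixed $\delta>0$, leaves a worst-case cost of $\Omega(s^{3-37\delta})$.

These bounds count lattice operations and are independent of how labels are stored. They do not cover algorithms that construct new labels by other means, such as the operator $\Phi$ that [GNPS91] introduces for the extended ATMS.

The cubic cost depends on justifications that combine derived propositions. When each justification has bounded length and at most one derived antecedent, we give an on-line algorithm using $O(s^{5/3}\log^2 s)$ amortized operations per insertion (Theorem 16). Our lower bound therefore could not be obtained from a reachability network.

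The closest earlier lower bounds concern algorithms that may only apply the given rules, in some order, to solve one fixed instance. Such bounds were proved by Markowsky and Tarjan [MT76] for flow analysis, by Eppstein [Epp23] for shortest paths, and by Frisk et al. [FIK\*26] for Datalog over semirings. Unrestricted meet-join computations are monotone circuits, and upper bounds for them appear in work on provenance [DMRT14, FKR25]. Counting the algebraic operations of a dynamic algorithm follows Fredman [Fre81], and conditional lower bounds for maintaining nonrecursive queries over semirings are given in [CDOZ26]. We know of no earlier lower bound for label maintenance in this model that exceeds the $O(s^2)$ cost of a single recomputation.

Section 2 fixes the model and states the probabilistic theorem we borrow. Section 3 shows that certain random projections have shallow decision trees. Section 4 uses these trees to extract a schedule of rules from an arbitrary computation. Section 5 derives the lower bounds and gives the faster algorithm.

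## 2 Mathematical Background

We follow the order-theoretic account of the basic ATMS in [GNPS91]. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

### Environments and labels.

Fix a finite set of *assumptions*. Its subsets are *environments*, and $P$ is the set of all environments, ordered by reverse inclusion. A set $V\subseteq P$ is thus *downward closed* if it contains every superset of each of its members. The meet of two such sets is their intersection, and their join is their union.

A *justification* is a Horn clause $X_1,\dots,X_d\Rightarrow Y$. If $d=0$, then $Y$ is a *premise*. Throughout, no assumption is a consequent. For a node $X$, let $V_X$ be the set of environments from which the justifications derive $X$. The *label* of $X$ lists the inclusion-minimal members of $V_X$, and we identify the two.

The node $\perp$ is propagated like any other, and the final removal of inconsistent environments is not counted. It does not occur in our lower bounds.

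The *initial sets* are $\emptyset$, $P$, and $V_a=\{e\mid a\in e\}$ for each assumption $a$. Applying a justification replaces the current value of $V_Y$ by $V_Y\cup(V_{X_1}\cap\dots\cap V_{X_d})$.

**Lemma 1** *For $s$ justifications of bounded length, all labels can be obtained from the initial sets by $O(s^2)$ meets and joins.*

**Proof:** Start with empty sets at the nodes that are not assumptions, and make $s$ passes through the justifications. Fix an environment $e$. If a pass adds $e$ to no set, then all consequences of $e$ have been found. There are at most $s$ consequents, so $s$ passes suffice. □

### Lattice programs.

**Definition:** A *table* is any family $\mathcal T$ of downward closed subsets of $P$. A *lattice program over* $\mathcal T$ is a finite sequence of sets, each of which is an initial set, a member of $\mathcal T$, or the meet or join of two earlier entries. The program *computes* its entries, and its *cost* is the number of meets. □

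Suppose an algorithm creates new sets only by meets and joins. Recording one of its runs gives a lattice program, however the algorithm inspects its sets and chooses its next operation. Lower bounds for programs therefore apply to every correct run of such an algorithm.

### Small families.

**Definition:** A family $\mathcal F$ of subsets of a finite set is *$p$-small* if there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$ and $\sum_{G\in\mathcal G}p^{|G|}\le 1/2$. □

We use the theorem of Park and Pham [PP24] in the following form.

**Theorem 2** *There is an absolute constant $K\ge1$ with the following property. Let $\mathcal F$ be a family of nonempty sets of size at most $\ell$, where $\ell\ge2$. Suppose that $\mathcal F$ is not $p$-small and that $p'=Kp\log\ell\le1$. Then a random set, containing each element independently with probability $p'$, contains a member of $\mathcal F$ with probability at least $1/2$.* □

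From now on $w$ is an integer parameter exceeding a sufficiently large absolute constant, and
$$\varepsilon=2^{-2w^2},\qquad h=\lceil 6Kw^3\rceil,\qquad q=8h,\qquad B=4w .$$

The next lemma passes from sets to partial assignments. Its first step is the sign-removal argument used by Lovett et al. [LMM\*22].

**Lemma 3** *Consider a family of nonempty partial assignments to at most $2^w$ Boolean variables. If a uniformly random assignment extends none of them with probability at least $\varepsilon$, then their domains form a $(1/h)$-small family.*

**Proof:** Choose a variable $z$, and change every partial assignment that mentions $z$ so that it requires $z=1$. This does not decrease the probability of extending none. To see why, fix the other variables and consider the partial assignments whose requirements on those variables are met. If there are none, both values of $z$ avoid the family. If one of them omits $z$, neither value does. In the remaining case, at most one value avoids the family before the change, and exactly one does afterwards.

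Do this for every variable. It follows that a uniformly random set contains none of the domains with probability at least $\varepsilon$.

Suppose the domains are not $(1/h)$-small. By Theorem 2, a random set of density $Kw/h$ contains one of them with probability at least $1/2$. The union of $2w^2+1$ independent such sets is a random set of density at most $1/2$, and it contains no domain with probability at most $\varepsilon/2$. This is a contradiction. □

## 3 Shadows

This section shows that an arbitrary function becomes simple when it is viewed through a few random coordinates, provided a small exceptional set is discarded first. Discarding exceptional inputs comes from Razborov's approximation method [Raz85]. Selecting one of many copies of each variable comes from lifting theorems [RM99, GGKS20, LMM\*22].

We need two particular features. The functions take many values, one for each stage of a session, and the resulting decision trees have constant expected size.

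**Definition:** Let $\mathcal C$ be a finite set of *cells*. The *atoms* of a cell $u$ are $(u,1),\dots,(u,q)$. A *world* assigns 0 or 1 to every atom, and $\mu$ is the uniform measure on worlds. A *pattern* assigns 0 or 1 to every cell. A *selection* $x$ is a set consisting of one atom from each cell. Reading a world $\omega$ at the selected atoms gives a pattern $\omega|x$. □

**Definition:** A *ranking* is a function $r$ from worlds to $[\sigma]\cup\{\infty\}$. Given a set $\Omega$ of worlds and a selection $x$, its *shadow* is the function on patterns
$$r^{\Omega,x}(y)=\min\{r(\omega)\mid\omega\in\Omega,\ \omega|x=y\},$$
where $\min\emptyset=\infty$. The *depth* $d(f)$ of a function $f$ on patterns is the least depth of a decision tree that computes $f$ by querying cells. □

**Theorem 4** *Suppose there are at most $2^w$ atoms and $\sigma\le2^w$. Let $\mathcal R$ be a family of at most $2^{w+2}$ rankings, and let $\Omega_0$ be a set of worlds. There is a set $\Omega\subseteq\Omega_0$ with $\mu(\Omega_0\setminus\Omega)\le2^{-2w}$ such that, for every $r\in\mathcal R$ and a uniformly random selection $x$,*
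$$\mathbb E\;4^{\min(w,\;d(r^{\Omega,x}))}\le2 .$$

**Proof:** Start with $\Omega=\Omega_0$. For $r\in\mathcal R$, $j\in[\sigma]$ and an assignment $\alpha$ to fewer than $w$ atoms, put
$$Z(r,j,\alpha)=\{\omega\in\Omega\mid r(\omega)\le j\text{ and }\omega\text{ extends }\alpha\}.$$
While one of these sets is nonempty and has measure less than $\varepsilon$, delete it from $\Omega$. Each triple is used at most once, so the measure deleted is at most
$$2^{w+2}\cdot2^w\cdot2^{(w+2)w}\cdot\varepsilon\le2^{-2w}.$$
Afterwards every nonempty $Z(r,j,\alpha)$ has measure at least $\varepsilon$.

Fix $r$. Let $\alpha$ assign values to fewer than $w$ atoms, all in different cells. Call a selection $x\supseteq\operatorname{dom}\alpha$ *unsettled by* $\alpha$ if $r^{\Omega,x}$ is not constant on the patterns that agree with $\alpha$.

Suppose such selections exist, and let $\theta$ be the least rank of a world of $\Omega$ extending $\alpha$. For every $x\supseteq\operatorname{dom}\alpha$, this is also the minimum of $r^{\Omega,x}$ over the patterns agreeing with $\alpha$. Hence $\theta$ is finite, and each unsettled $x$ has a pattern $y_x$ that agrees with $\alpha$ and has shadow greater than $\theta$.

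The pattern $y_x$ gives an assignment to the nonempty set $x\setminus\operatorname{dom}\alpha$. No world of $Z(r,\theta,\alpha)$ extends any of these assignments, and $Z(r,\theta,\alpha)$ has measure at least $\varepsilon$. By Lemma 3, there is a family $\mathcal G_\alpha$ with
$$\sum_{G\in\mathcal G_\alpha}h^{-|G|}\le\tfrac12 \tag{1}$$
such that $x\setminus\operatorname{dom}\alpha$ contains a member of $\mathcal G_\alpha$ for each unsettled $x$. Retain only the members contained in some such set. By (1) they are nonempty. If no selection is unsettled, put $\mathcal G_\alpha=\emptyset$.

For a given $x$, consider the following query procedure. Its state $\alpha$ records the answers so far and is initially empty. If $|\alpha|<w$ and $x$ is unsettled by $\alpha$, it chooses $G\in\mathcal G_\alpha$ contained in $x$ and queries the cells of $G$. Otherwise it stops. Either this procedure computes the shadow, or it has a reachable state of size at least $w$. In both cases some reachable state has size at least $\min(w,d(r^{\Omega,x}))$.

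A state $\alpha$ reached in $t$ rounds is described by sets $G_1,\dots,G_t$ and the answers on them. Each $G_i$ belongs to the family of the preceding state and admits $2^{|G_i|}$ answers. The description can occur only if $x$ contains all the $G_i$, which has probability $q^{-|\alpha|}$. Since $2\cdot4/q=1/h$, applying (1) once for each round gives
$$\mathbb E\sum_{\alpha\text{ reachable}}4^{|\alpha|}\le\sum_{t\ge0}2^{-t}=2 .\qquad\square$$

In particular, each of these shadows has depth at least $w$ with probability at most $2\cdot4^{-w}$.

## 4 Schedules

The algorithm of [GNPS91] can only apply justifications, whereas a lattice program can combine its sets in any way and reuse them across updates. In this section we enlarge a given system so that every program for the larger system yields a sequence of applications for the original one.

### Skeletons and their thickenings.

**Definition:** A *skeleton* $\mathcal S$ consists of $m$ Horn *rules*, each with at most two antecedents and a *stage* in $[\sigma]$, where $\sigma\le m$. Different rules may have the same antecedents and consequent. A *schedule* is a concatenation of $\sigma$ lists of rules, in which list $j$ uses only rules of stage at most $j$.

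To *run* a schedule with a set $p$ of rules, begin with no node marked and read the schedule in order. At each rule of $p$ whose antecedents are marked, mark its consequent. The schedule is *complete* if, for every $p$ and $j$, each node derivable from the rules of $p$ of stage at most $j$ is marked by the end of list $j$. The least length of a complete schedule is $L(\mathcal S)$. □

If every rule is given a private assumption as an extra antecedent, then $p$ becomes an environment. Thus $L(\mathcal S)$ is the least total length of the complete applicable sequences of [GNPS91] when the rules arrive stage by stage. The proof of Lemma 1 gives $L(\mathcal S)\le m^3$.

**Definition:** The *thickening* $\mathcal S^*$ is the ATMS constructed as follows.

1. Add nodes $H_0,\dots,H_B$ and rules $H_{i-1}\Rightarrow H_i$ of stage 1. Give the antecedent $H_B$ to each rule that has none.

2. For each node $X$, create cells $X[c]$ for $c\in[B]$. For each rule $\psi$ with consequent $Y$, list the cells of its antecedents as $A_1,\dots,A_\ell$, where $\ell\le2B$. For each $c\in[B]$, create a *chain* of cells $\psi[c,1],\dots,\psi[c,\ell]$, *owned* by $\psi$, and the *steps*
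$$A_1\to\psi[c,1],\qquad \psi[c,i-1],A_i\to\psi[c,i]\quad(1<i\le\ell),\qquad \psi[c,\ell]\to Y[c].$$

3. The derived nodes of $\mathcal S^*$ are the atoms of these cells. For each step, and each choice of one atom from each of its cells, create the corresponding justification. It has a private assumption, its *guard*, as an extra antecedent, and it inherits the stage of its rule.

The cells $H_0[c]$ are the *key cells*, and their atoms are the *key atoms*. A *key* is a set $Q$ of key atoms. Given $Q$, let $V_z^j$ be the label of the atom $z$ when the members of $Q$ are premises and the justifications of stage at most $j$ are present. □

There are at most $(m+B)B(2B+1)q^3=O((m+w)w^{11})$ justifications. If $m^3\le2^w$, then the numbers of atoms and of initial sets are both at most $2^w$, because $w$ is large.

**Theorem 5** *Let $\mathcal S$ be a skeleton with $m^3\le2^w$, and let $\mathcal T$ be a table of at most $2^w$ downward closed sets of environments of $\mathcal S^*$. For all but a fraction $2^{5-w}$ of the keys $Q$, every lattice program over $\mathcal T$ that computes all the sets $V_z^j$ has cost at least $L(\mathcal S)/(64w)$.*

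The proof occupies the rest of the section. Since $L(\mathcal S)\le2^w$, we need only consider programs of cost $M\le2^w$.

### Ranking the worlds.

A world *violates* a justification of $\mathcal S^*$ if it gives 1 to the antecedent atoms and 0 to the consequent. Violation of a step by a pattern is defined in the same way.

Let $N_j(\omega)$ be the environment containing all guards except those of justifications of stage at most $j$ that $\omega$ violates. Each downward closed set $V$ determines a ranking
$$r_V(\omega)=\min\{j\in[\sigma]\mid N_j(\omega)\notin V\}.$$
This definition does not involve the key.

**Lemma 6**

1. *$r_{V\cap V'}=\min(r_V,r_{V'})$. In particular, $V'\subseteq V$ implies $r_{V'}\le r_V$. The same relations hold for shadows with a common $\Omega$ and $x$.*
2. *If $\omega$ gives 1 to every member of $Q$ and 0 to the atom $z$, then $r_V(\omega)\le j$ for $V=V_z^j$.*

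**Proof:** Part 1 follows from the definitions. For part 2, interpret the atoms by $\omega$ and make exactly the guards in $N_j(\omega)$ true. This satisfies the premises and all justifications of stage at most $j$, and it falsifies $z$. Hence $N_j(\omega)\notin V_z^j$. □

We shall apply Theorem 4 twice: to the table before the key is chosen, and to the program afterwards. Call a pattern *inner* if it is 1 on all key cells. A function on inner patterns is regarded as a function of the remaining cells.

**Lemma 7** *For all but a fraction $2^{5-w}$ of the keys $Q$, the following holds. For every program over $\mathcal T$ of cost $M\le2^w$, there are a selection $x$ and sets of worlds $\Omega\subseteq\widehat\Omega$ with these properties.*

1. *The selected key atoms belong to $Q$, and every world of $\Omega$ has exactly $Q$ as its set of true key atoms.*
2. *For each initial set or table member $V$, the shadow $g_V=r_V^{\widehat\Omega,x}$ has depth less than $w$.*
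3. *Every inner pattern is $\omega|x$ for some $\omega\in\Omega$.*
4. *Let $f_V$ be the restriction of $r_V^{\Omega,x}$ to inner patterns. If $d_i,d_i'$ are the depths of these functions for the two arguments of the $i$th meet, then $d_i,d_i'<w$ and*
$$\sum_{i=1}^M\bigl(4^{d_i}+4^{d_i'}\bigr)\le16M .$$

**Proof:** Apply Theorem 4 to the rankings of the initial sets and table members, with $\Omega_0$ the set of all worlds. Call the result $\widehat\Omega$. For a uniform selection, property 2 fails with probability at most $2^{w+1}\cdot2\cdot4^{-w}=2^{2-w}$.

Let $\widehat\Omega_Q$ be the set of assignments to the non-key atoms which, together with the characteristic function of $Q$, form a world of $\widehat\Omega$. Call $Q$ *good* if

- (a) it contains an atom of every key cell;
- (b) $\widehat\Omega_Q$ has measure at least $1-2^{-w-1}$;
- (c) property 2 holds for at least three quarters of the selections whose key atoms lie in $Q$.

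For uniform $Q$, condition (a) fails with probability at most $B2^{-q}\le2^{-w}$. By Markov's inequality, (b) fails with probability at most $2^{1-w}$.

Now draw $Q$ uniformly subject to (a), and then draw a uniform selection whose key atoms lie in $Q$. By symmetry, this selection is uniform among all selections. Markov's inequality therefore bounds the probability that (a) holds and (c) fails by $2^{4-w}$. The three bounds sum to less than $2^{5-w}$.

Fix a good key and a program. Apply Theorem 4 to the non-key cells with $\Omega_0=\widehat\Omega_Q$. The rankings are those of $\emptyset$ and of the $2M$ arguments of meets, with the key atoms fixed according to $Q$. The resulting set has measure greater than $1-2^{-w}$ among assignments to the non-key atoms. Restoring the key atoms gives $\Omega\subseteq\widehat\Omega$.

Choose $x$ uniformly subject to property 1. Its non-key part is uniform. Property 2 fails with probability at most $1/4$. One of the new shadows has depth at least $w$ with probability at most $2^{3-w}$. With depths truncated at $w$, the sum in property 4 has expectation at most $4M$, so it exceeds $16M$ with probability at most $1/4$. Some $x$ avoids all three events.

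It remains to check property 3. The ranking $r_\emptyset$ is constantly 1, so $f_\emptyset$ is 1 on realized patterns and $\infty$ on the others. Take a tree of depth less than $w$ for $f_\emptyset$. The assignments that reach any given reachable leaf have measure greater than $2^{-w}$, so one of them comes from $\Omega$. Every such leaf therefore has value 1. □

### Extracting a schedule.

Fix a good key, a program computing all the $V_z^j$, and the objects given by Lemma 7. For the $i$th meet, fix decision trees of depths $d_i,d_i'$ for the functions $f_V$ of its two arguments.

List $j$ of our schedule consists of *blocks* $(j,1),\dots,(j,M)$, in this order. Block $(j,i)$ is empty unless $j$ is a leaf value of one of the two trees of meet $i$. In that case, take the rules of $\mathcal S$ of stage at most $j$ that own a cell queried anywhere in either tree. The block consists of $2w$ passes through these rules. By the end of block $(j,0)$ we mean the beginning of list $j$.

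The two trees have at most $2^{d_i}+2^{d_i'}$ leaves and query at most that many cells. The length of the schedule is therefore at most
$$\sum_{i=1}^M2w\bigl(2^{d_i}+2^{d_i'}\bigr)^2\le64wM. \tag{2}$$
This estimate is what limits reuse across updates: an average meet contributes to only a constant number of stages.

### Threads.

We prove completeness by an adversary argument of the kind used for resolution proofs [Pud00]. Suppose, for a contradiction, that $X_0$ is derivable from rules of $p$ of stage at most $j_0$ but is unmarked at the end of list $j_0$.

Shrinking $p$ can only remove marks, so we may take $p$ to be a single derivation of $X_0$. Its rules then have stage at most $j_0$, have distinct consequents, and form no cycle, and each of their antecedents is the consequent of one of them.

Extend $p$ by the rules for $H_1,\dots,H_B$, and add the antecedent $H_B$ as in the thickening. Regard all the $H_i$ as marked from the start.

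Let $e$ be the set of guards of those justifications that come from rules of $p$ and use only selected atoms. The selected key atoms are premises, so
$$e\in V_z^{j_0},\quad\text{where $z$ is the selected atom of }X_0[1]. \tag{3}$$

Define distinct nodes $X_0,X_1,\dots,X_n=H_0$ as follows. Let $\psi_a$ be the rule of $p$ with consequent $X_a$. Let $X_{a+1}$ be an antecedent of $\psi_a$ that is marked last in the run with $p$, where a node that is never marked counts as last. Thus, whenever $X_{a+1}$ is marked, so are all the antecedents of $\psi_a$. The sequence ends with $H_B,\dots,H_0$.

**Definition:** A *thread* with *head* $X_a$ is a pattern specified by indices $c_0,\dots,c_a\in[B]$ with $c_0=1$. It gives 0 to

- the cells $X_b[c_b]$ for $b\le a$;
- for each $b<a$, the cells $\psi_b[c_b,i]$ with $i\ge i_b$, where $i_b$ is the position of $X_{b+1}[c_{b+1}]$ in the list of antecedent cells of $\psi_b$.

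It gives 1 to all other cells. If $a<n$, its *exit* is the chain $\psi_a[c_a,\cdot]$. Choosing a further index $c_{a+1}$ *advances* the thread *across* $\psi_a$. □

A thread with $a<n$ is an inner pattern.

**Lemma 8** *Let $V$ be downward closed with $e\in V$, and let $\tau$ be a thread with head $X_a$. If $a<n$, then $f_V(\tau)$ is at least the stage of $\psi_a$. If $a=n$, then $r_V(\omega)=\infty$ for every world with $\omega|x=\tau$.*

**Proof:** Among the steps coming from $p$, each cell is the consequent of at most one. For every zero of $\tau$ other than $X_a[c_a]$, that step has an antecedent equal to 0. So the only step of $p$ that $\tau$ can violate is the one concluding $X_a[c_a]$. It belongs to $\psi_a$ if $a<n$, and it does not exist if $a=n$.

Let $\omega|x=\tau$. It follows that $N_j(\omega)\supseteq e$ for all $j$ below the stage of $\psi_a$, and for all $j$ if $a=n$. These environments belong to $V$, because $V$ is downward closed. □

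**Lemma 9** *Suppose a set $D$ of fewer than $B$ cells is disjoint from the exit of a thread. The thread can be advanced so that its values on $D$ are unchanged and its new exit, if it has one, is disjoint from $D$.*

**Proof:** For each $c\in[B]$, consider the cell $X_{a+1}[c]$ together with the chain $\psi_{a+1}[c,\cdot]$, omitting the chain if $a+1=n$. These $B$ sets are disjoint, so one of them misses $D$. Take its index as $c_{a+1}$. The advance changes only $X_{a+1}[c_{a+1}]$ and cells of the old exit. □

This lemma lets a thread answer queries. Suppose its head is a node of $\mathcal S$ and its exit misses a set $D$ with $|D|\le w$. An *interrogation* consists of at most $2w$ adaptive queries, each handled as follows. If the queried cell lies in the current exit, first advance by Lemma 9. Then answer with the value of the current thread, and add the cell to $D$.

Throughout, $|D|\le3w<B$ and the exit misses $D$, since a new exit is disjoint from the old one. The head never reaches $H_0$, which is more than $B$ advances away. All the threads visited agree on the original $D$, and the last one agrees with every answer. Each rule crossed owns a queried cell.

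### Completeness of the schedule.

**Lemma 10** *The extracted schedule is complete.*

**Proof:** We continue under the supposition that it is not. We walk backwards through the program, holding an entry $V$, a thread $\tau$, a set $D$ of cells and a stage $j\in[\sigma]$. Let $i$ be the number of meets up to and including the entry $V$. We maintain four conditions.

- **I1.** $e\in V$.
- **I2.** The head of $\tau$ is unmarked at the end of block $(j,i)$. In particular, it is a node of $\mathcal S$.
- **I3.** $|D|\le w$, and $D$ misses the exit of $\tau$.
- **I4.** $f_V(y)\le j$ for every inner pattern $y$ that agrees with $\tau$ on $D$.

Begin with $V=V_z^{j_0}$, the thread with head $X_0$, the set $D=\{X_0[1]\}$ and $j=j_0$. Condition I1 is (3), I2 is our supposition, and I3 is clear. Condition I4 follows from Lemma 6(2) and properties 1 and 3 of Lemma 7.

*Case 1: $V$ is a join.* Pass to an argument that contains $e$, keeping $\tau$, $D$ and $j$. By Lemma 6(1), the function $f_V$ does not increase. Neither does $i$, so all four conditions persist.

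*Case 2: $V=V'\cap V''$ is the $i$th meet.* Interrogate the thread with the two trees of this meet. Let $\tau_0=\tau,\tau_1,\dots,\tau_t$ be the threads visited, where $t\le2w$, and put
$$j^*=\max_{0\le b\le t}f_V(\tau_b).$$
By I4 we have $j^*\le j$. Since $f_V=\min(f_{V'},f_{V''})$, the number $j^*$ is a leaf value of one of the trees. By Lemma 8, every rule crossed has stage at most $j^*$. Hence every rule of $\mathcal S$ that was crossed occurs in each pass of block $(j^*,i)$.

We claim that the head of $\tau_t$ is unmarked when this block begins. Otherwise, by induction on $b$, the head of $\tau_{t-b}$ is marked after $b$ passes. Indeed, either that head is some $H_l$ and is always marked, or its rule occurs in pass $b$ and all its antecedents are already marked, by the choice of the nodes $X_a$. Taking $b=t$ contradicts I2, because $j^*\le j$.

Put $j'=f_V(\tau_t)\le j^*$, and pass to an argument whose tree returned $j'$. Take $\tau_t$ as the thread, the cells queried by that tree as $D$, and $j'$ as the stage. Both arguments contain $e$, which gives I1. The argument precedes the $i$th meet, so the claim gives I2. The interrogation gives I3. Every inner pattern that agrees with $\tau_t$ on the new $D$ reaches the same leaf, which gives I4.

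*Case 3: $V$ is an initial set or a table member.* The walk must eventually reach this case. Interrogate the thread with a tree of depth less than $w$ for $g_V$, and let $\tau'$ be the resulting thread. By I4, $f_V(\tau')$ is finite. Since $\Omega\subseteq\widehat\Omega$, so is $g_V(\tau')$.

Now apply Lemma 9 repeatedly, with no further queries, until the head is $H_0$. The resulting thread $\tau''$ still agrees with all the answers, so $g_V(\tau'')=g_V(\tau')<\infty$. But I1 and Lemma 8 give $g_V(\tau'')=\infty$. This is the required contradiction. □

**Proof of Theorem 5:** For a good key, Lemma 10 and (2) give $L(\mathcal S)\le64wM$. □

## 5 Incremental ATMS's

Theorem 5 reduces our task to finding a skeleton whose schedules must start afresh at every stage. We build one from a rearrangeable network with feedback edges, a device that Eppstein [Epp23] used for a single shortest-path computation.

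### A skeleton with long schedules.

For each power of two $k\ge2$, the Beneš network [Ben64] is a directed graph with $O(k\log k)$ edges, $k$ inputs and $k$ outputs. Every bijection from inputs to outputs is realized in it by vertex-disjoint paths. Add a *feedback edge* from output $i$ to input $i$ for each $i$, and a source $S$ with an edge to every output.

For $\sigma\le k$, the skeleton $\mathcal S_{k,\sigma}$ has a rule $X\Rightarrow Y$ of stage 1 for each edge $(X,Y)$. For each $j\in[\sigma]$ it also has a rule $\rho_j$ of stage $j$, with no antecedents and with consequent $S$.

**Lemma 11** $L(\mathcal S_{k,\sigma})\ge\sigma k^2/2$.

**Proof:** Given a permutation $\pi$ of $[k]$, route input $\pi(i)$ to output $\pi(i+1)$, with indices taken cyclically. Omitting the last route gives a simple path from $S$ that uses the feedback edges in the order $\pi$.

Let $p$ consist of $\rho_j$ and the rules of this path. In the run with $p$, nothing is marked before list $j$, and the whole path must be marked by its end. So list $j$ contains every permutation of the feedback edges as a subsequence.

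Now build a permutation greedily, always taking the unused feedback edge whose next occurrence in the list is latest. When $t$ edges are unused, this moves at least $t$ places along the list. Each list therefore has length at least $k(k+1)/2$. □

### The cost of new premises.

**Theorem 12** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $s$ and all integers $w\ge3\log s$ and $1\le\sigma\le cs/w^{12}$. There are a basic ATMS with at most $s$ justifications, each with at most four antecedents, and a random sequence of $\sigma+O(w^4)$ new premises, with this property. For every table $\mathcal T$ of at most $2^w$ downward closed sets, with probability at least $1-2^{5-w}$, every lattice program over $\mathcal T$ that computes all labels after each new premise contains at least*
$$c\,\sigma s^2/w^{25}$$
*meets.*

**Proof:** There is an absolute constant $C\ge1$ such that $\mathcal S_{k,\sigma}^*$ has at most $Ckw^{12}$ justifications whenever $\sigma\le k\le2^w$. Put $c=1/(512C^2)$, and let $k$ be the largest power of two with $Ckw^{12}\le s$. Then $k>s/(2Cw^{12})\ge\sigma$. The skeleton has $m\le s$ rules, so $m^3\le2^w$.

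The ATMS contains all the justifications of $\mathcal S_{k,\sigma}^*$ from the outset, but those of stage $j$ receive a new node $\Pi_j$ as a further antecedent. The premises are the members of a uniformly random key $Q$, followed by $\Pi_1,\dots,\Pi_\sigma$. There are at most $Bq+\sigma=\sigma+O(w^4)$ of them.

Just after $\Pi_j$ is asserted, the label of each atom $z$ is $V_z^j$. By Theorem 5 and Lemma 11, with the stated probability the number of meets is at least
$$\frac{\sigma k^2}{128w}\ge\frac{c\,\sigma s^2}{w^{25}}.\qquad\square$$

The case $\sigma=1$ shows that, despite the table, a short burst of premises can cost nearly a full recomputation. Large $\sigma$ shows that this cost cannot be amortized.

**Corollary 13** *Consider basic ATMS's with at most $s$ justifications, each with at most four antecedents, which then receive at most $s$ new premises. All labels can be maintained with $O(s^3)$ meets and joins. In the worst case, an algorithm that creates sets only by meets and joins, and fixes its table before seeing the premises, needs*

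1. *$s^3/(\log s)^{O(1)}$ meets if the table has polynomial size;*
2. *$\Omega(s^{3-37\delta})$ meets if the table has size at most $2^{s^\delta}$, for fixed $0<\delta<1/37$.*

**Proof:** The upper bound follows from Lemma 1. For the lower bounds, take $\sigma=\lfloor cs/w^{12}\rfloor$ in Theorem 12, which gives $\Omega(s^3/w^{37})$ meets. Then put $w=\lceil\log^2s\rceil$ and $w=\lceil s^\delta\rceil$, respectively. □

The labels in these examples can be very large when written as lists of environments. The count of operations is a direct measure of storage, however, when labels are kept as shared circuits, as is done for database provenance [DMRT14, FKR25]. Consider the fixed Datalog program
$$T(z)\leftarrow U(z),\qquad T(z)\leftarrow T(x),T(y),E(x,y,z),$$
with one input variable for each $E$-fact. The Boolean provenance of a $T$-fact says which sets of $E$-facts suffice to derive it.

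**Corollary 14** *There is a sequence of $O(s)$ fact insertions such that every monotone circuit of fan-in two that outputs the Boolean provenance of all $T$-facts after each insertion has $s^3/(\log s)^{O(1)}$ AND gates.*

**Proof:** Use the thickening from Corollary 13(1), without the nodes $\Pi_j$, and a key that is good for the empty table. Insert the key as $U$-facts. Then insert the justifications as $E$-facts in order of stage, repeating the antecedent atom when there is only one. The input variables are the guards, so Theorem 5 and Lemma 11 apply. □

### Linear justifications.

Call a justification *linear* if at most one of its antecedents is not an assumption. A system of $s$ linear justifications is a directed graph on at most $2s+1$ vertices, one of which is an added root. A justification is an edge into its consequent, from its derived antecedent if it has one and from the root otherwise. The *weight* of the edge is the meet of the sets $V_a$ of its assumptions. The weight of a path is the meet of the weights of its edges.

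Let $C[u,v]$ be the join of the weights of all paths from $u$ to $v$, with $C[u,u]=P$. Then $V_X=C[\mathrm{root},X]$.

With $C$ as a table, a new premise $X$ needs no meets at all: each $V_Y$ becomes $V_Y\cup C[X,Y]$. To handle arbitrary insertions, we first compute $C$ in subcubic cost. Ullman and Yannakakis [UY91] shorten long paths by sampling vertices. We sample triples instead, so that one sample serves every environment.

**Lemma 15** *For a graph with at most $s$ edges and $n=2s+1$ vertices, the matrix $C$ can be computed from the edge weights with $O(s^{7/3}\log^2s)$ meets and joins.*

**Proof:** We may assume that $s$ is large. Put $\ell=\lceil s^{1/3}\rceil$, and include each ordered triple of vertices in a set $\Theta$ independently with probability $4\ln n/\ell^2$. The probability that $\Theta$ misses some product of three $\ell$-element sets is at most $n^{3\ell}e^{-4\ell\ln n}=n^{-\ell}$. Hence we can fix a set $\Theta$ of size $O(n^3\log n/\ell^2)$ that meets all such products.

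Start with the matrix $R$ that has $P$ on the diagonal and $\emptyset$ elsewhere. We use two kinds of pass.

- An *edge pass* first joins $R[a,u]\cap W$ into $R[a,v]$, for every vertex $a$ and every edge $(u,v)$ of weight $W$. It then joins $W\cap R[v,a]$ into $R[u,a]$ in the same way.
- A *triple pass* joins $R[a,b]\cap R[b,c]$ into $R[a,c]$ for every $(a,b,c)\in\Theta$.

Both preserve $R\subseteq C$ entrywise. Say that a path from $u$ to $v$ is *covered* if $R[u,v]$ contains its weight. After $4\ell$ edge passes, all paths with at most $4\ell$ edges are covered.

Suppose all simple paths with at most $\lambda$ edges are covered, where $\lambda\ge4\ell$. Take a simple path $v_0,\dots,v_t$ with $\lambda<t\le3\lambda/2$. Some $(a,b,c)\in\Theta$ has $a$ among its first $\ell$ vertices, $b$ among the $\ell$ vertices starting at $v_{\lfloor t/2\rfloor}$, and $c$ among its last $\ell$ vertices.

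These three vertices occur in order. The subpaths from $a$ to $b$ and from $b$ to $c$ each have at most $t/2+\ell\le\lambda$ edges, so they are covered. One triple pass covers the subpath from $a$ to $c$, and $\ell$ further edge passes cover the whole path.

After $O(\log n)$ such phases, every simple path is covered and $R=C$. Each phase costs $O(ns\ell+|\Theta|)=O(s^{7/3}\log s)$ operations. □

The set $\Theta$ depends only on $s$. We obtain it by sampling and do not give an explicit construction.

**Theorem 16** *For each $s$ there is an on-line algorithm that maintains all labels through any $s$ insertions of linear justifications of bounded length, starting from the empty system, with $O(s^{8/3}\log^2s)$ meets and joins.*

**Proof:** Divide the insertions into periods of length $k=\lceil s^{2/3}\rceil$. At the start of a period, compute the current path matrix $C_0$ by Lemma 15. During the period, let $I$ consist of the root and the endpoints of the new edges. We maintain the current matrix $C$ on $I\times I$ only.

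Before inserting an edge, add its endpoints to $I$ one at a time. For a new member $v$ and each $a\in I$,
$$C[a,v]=\bigcup_{b\in I}\bigl(C[a,b]\cap C_0[b,v]\bigr),\qquad C[v,a]=\bigcup_{b\in I}\bigl(C_0[v,b]\cap C[b,a]\bigr).$$
These hold because a path uses only old edges before its first visit to $I$ and after its last.

To insert the edge $(u,v)$ of weight $W$, join $C[a,u]\cap W\cap C[v,b]$ into $C[a,b]$ for all $a,b\in I$. Then recover each label as
$$V_X=\bigcup_{b\in I}\bigl(C[\mathrm{root},b]\cap C_0[b,X]\bigr).$$

Since $|I|\le2k+1$, an insertion costs $O(k^2+ks)=O(s^{5/3})$ operations. The $O(s^{1/3})$ computations of $C_0$ cost $O(s^{8/3}\log^2s)$ altogether. □

## 6 Conclusions

We have determined, up to polylogarithmic factors, the worst-case number of meets and joins needed to maintain a basic ATMS with justifications of bounded length. It is cubic in the size of the session, so recomputing after every update is essentially optimal within this interface. Neither amortization nor a polynomial amount of compilation changes the exponent. For linear justifications the exponent is at most $8/3$, and we do not know its exact value.

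Theorem 5 is not tied to our particular example. Any lower bound on the complete schedules of a skeleton gives a lower bound on all lattice programs for its thickening.

The proof uses downward closure in Lemma 8 and the behavior of meets and joins in Lemma 6. It does not extend as it stands to $\Phi$, to substitution for assumptions, or to tables of general convex spaces. An incremental ATMS with a polynomially better worst case must use some operation beyond meets and joins of downward closed sets, and these are natural ones to examine.
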